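\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\tv}[1]{\left\|#1\right\|}

\begin{document}

\title{Gossip with Correlated Data\\ When the Header Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network coded gossip delivers correlated data from $k$ sources in about one flooding time if the joint entropy fits into a packet. This guarantee leaves out the packet header, which holds a coefficient for every source and can be exponentially longer than the compressed data. We count every bit, in directed networks whose nodes do not know the topology and do not learn who hears them.

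If the data lies in a known set of size $2^h$, a deterministic protocol decodes it in $r$ floods with packets of $O(k^{1/r}h\log(kh))$ bits. For every fixed $r$ the exponent $1/r$ is optimal, already for $h=O(\log k)$ and static graphs of diameter $k^{o(1)}$. The lower bound holds for randomized protocols with constant worst-case error, and for error $1/(6k^2)$ on random data independent of the network. Under either criterion, packets of $\log^3k$ bits cost $\Theta(\log k/\log\log k)$ floods on graphs of logarithmic diameter. For constant error on independent data we prove the weaker bound $\Omega(\log\log k)$. Side information behaves differently. Even if the receiver knows the data up to one flipped bit and the diameter is three, packet size times stopping time must be $\Omega(k/\log^2k)$.
\end{abstract}

\section{Introduction}
This paper asks how short the packets of a gossip protocol can be when the data is correlated. Consider $k$ sensors that observe one event. Their readings may have a joint entropy of only $O(\log k)$ bits, although no sensor can tell from its own reading what the others have seen. One would like all nodes to learn all readings in the time it takes to flood one rumor, using packets not much longer than the entropy.

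Haeupler, Cohen, Avin and M\'edard~\cite{HCAM12,CHAM15} showed that random binning and network coding achieve this if only the payload is counted. Suppose an oblivious network floods in time $T$ with throughput $\alpha$, and a receiver needs $H$ bits given its side information. For long blocks, payloads of $s$ bits, and up to a small slack in the rate, they obtain decoding with error $\eps$ after
\begin{equation}\label{eq:hcam}
T+\tfrac1\alpha\left(\Ceil{H/s}+\log k+\log\eps^{-1}+O(1)\right)
\end{equation}
rounds. They single out the case in which all sources together need less than one packet.

Every packet of their protocol also carries at least $k$ coding coefficients, which are assumed to be negligible. For independent messages this is reasonable, since each coefficient stands for a packet's worth of data. For our sensors the header is as long as all the raw readings together. We show that this cost belongs to the problem. It can be traded for time, and we determine the rate of exchange.

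\subsection{Related Work}

{\em Coding and Headers:}\ Separate compression of correlated sources goes back to Slepian and Wolf~\cite{SW73} and was extended to networks in~\cite{Ho06}. Network coded gossip was introduced in~\cite{DMC06} and related to flooding in~\cite{Hae11}. Haeupler and Karger~\cite{HK11} charge for the header when spreading unrelated tokens. Mitzenmacher and Pagh~\cite{MP} reconcile similar sets by gossiping linear sketches. We know of no earlier trade-off between packet size and flooding times for general correlated data.

\vspace{0.1cm}
{\em Aggregation with Duplicates:}\ In a static bidirectional network, the nodes can build a spanning tree and add up hashes of their data, so the header is not needed. In an unknown directed network a value may arrive along an unknown number of routes. This motivates duplicate-insensitive sketches~\cite{NGSA04}. Kuhn and Oshman~\cite{KO11} show that exact counting takes $\Omega(n/s)$ rounds in directed $n$-node networks of diameter two, and Chen et al.~\cite{CYZG14} prove related bounds for sums under failures. In our problem the whole input, given the side information if there is any, is promised to have logarithmic entropy.

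\vspace{0.1cm}
{\em Rounds versus Communication:}\ Our protocol samples the places where a guess is wrong. This idea is familiar from Clarkson's algorithm~\cite{Cla95} and from learning with random counterexamples~\cite{AD17}, and we analyze it with the Occam argument of~\cite{BEHW87}. The closest trade-off is that of Assadi, Karpov and Zhang~\cite{AKZ19} for linear programs with $n$ constraints in dimension $d$. They use $O(dr)$ rounds with about $n^{1/r}$ communication, and prove that $r$ rounds need $\Omega(n^{1/2r})$. Our round elimination follows Alon, Nisan, Raz and Weinstein~\cite{ANRW15}. Hiding the relevant part of an input by a Ruzsa--Szemer\'edi type construction is also a known device~\cite{GKK12}. What we add are hard instances in which the data has almost no entropy and every source is heard.

\subsection{Our Contributions}
In \Cref{sec:upper} we give a deterministic protocol that decodes in $r$ floods with packets of about $k^{1/r}$ times the entropy. It works for every correlation among the sources and for arbitrarily changing networks.

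After introducing a family of static networks in \Cref{sec:funnels}, we prove in \Cref{sec:lower} that the exponent $1/r$ is optimal. The bound holds for constant worst-case error, and for polynomially small error on data independent of the network. With $O(\log k)$ bits of entropy and diameter $D=k^{o(1)}$, finishing in fewer than $2(D-2)$ rounds requires packets of $k^{1-o(1)}$ bits. Packets of $k^\gamma$ bits take $\Ceil{1/\gamma}(D-O(1))$ rounds if $1/\gamma$ is not an integer.

\Cref{sec:constant} treats constant error on independent data. There, too, a bounded number of floods requires polynomially long packets, and polylogarithmic packets require $\Omega(\log\log k)$ floods. We do not close the gap between this bound and our $O(\log k/\log\log k)$ upper bound.

Finally, \eqref{eq:hcam} treats correlation among the sources and correlation with the receiver alike. \Cref{sec:side} separates them: with side information, even a polylogarithmic number of floods can require packets of nearly $k$ bits.

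\section{Network and Information Model}\label{sec:model}
We use the model of~\cite{HCAM12}, except that the packet size includes the header. Logarithms are binary.

\subsubsection{Network and Communication Model}
There are $n$ nodes with distinct identifiers. In round $t$ every node composes one packet of $s$ bits. A set $E_t$ of directed edges then determines who receives it. The sender is not told who the receivers are.

We call an interval of rounds a \emph{flood} if, within it, every source has a time-respecting path to every node. A network is \emph{static} if $E_t$ does not depend on $t$. In a static graph of diameter $D$, any $D$ consecutive rounds form a flood.

As in~\cite{HCAM12}, up to a shift of one round, a random network \emph{floods in time $T$ with throughput $\alpha$} if the following holds for some prime power $q$. Start a rumor at any node and drop each delivery independently with probability $1/q$. Then for all $j\ge1$, the probability that some node is uninformed after $T+j$ rounds is below $q^{-\alpha j}$.

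A static graph floods in time $D$ with throughput $1/2$. Indeed, counting failures along a shortest path to each node bounds this probability by $n(D/q)^{j+1}$, and we may take $q>(nD)^2$. So when $H\le s$, the bound \eqref{eq:hcam} is $D+O(\log(k/\eps))$ on all the networks in our lower bounds.

\subsubsection{Source and Side Information}
The nodes $1,\dots,k$ are sources, where $k\ge2$, and source $i$ holds $x_i$. The word $x=(x_1,\dots,x_k)$ lies in a known finite set $\cC$ with $|\cC|\ge2$, and we write $h=\Ceil{\log|\cC|}$. For a long block of i.i.d.\ samples one takes $\cC$ to be the typical set, so that $h$ is close to the joint entropy of the block. All nodes must output $x$. There is no side information until \Cref{sec:side}.

\subsubsection{Protocols}
A protocol knows $\cC$ and the length of a flood, but not the edges. Local computation is free, as it is for joint typicality decoding.

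Our lower bounds allow more. The nodes share randomness, learn the sender of every received packet at no cost, and know the distribution from which the graph is drawn. The graph is drawn once and then kept, which is an oblivious network model in the sense of~\cite{HCAM12}. The bounds are stated for one bit per source. They also hold for blocks of i.i.d.\ samples, since further samples can be generated from the shared randomness.

\section{Decoding in $r$ Floods}\label{sec:upper}
The main result of this section is the following.

\begin{theorem}\label{thm:upper}
For every $\cC$ and all integers $r,\tau\ge1$ there is a deterministic protocol with packets of $O(k^{1/r}h\log(kh))$ bits and the following property. If each of the first $r$ blocks of $\tau$ rounds is a flood, then every node outputs $x$ after $r\tau$ rounds.
\end{theorem}

On static graphs this takes $rD$ rounds. Suppose instead that the $E_t$ are i.i.d.\ and flood in time $T$ with throughput $\alpha$. By a union bound over sources and blocks, $\tau=T+\Ceil{\alpha^{-1}\log(kr/\eps)}$ gives error at most $\eps$.

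The nodes maintain a common guess, and in each flood they collect the first few positions at which it is wrong. Duplicates do not affect such a list. The next lemma makes the list representative.

Each $x_i$ takes at most $2^h$ values, so we may regard $\cC$ as a subset of $\{0,1\}^{kh}$, with each position owned by one source. Let $\Delta(x,y)$ be the set of positions at which $x$ and $y$ differ. Put $\eta=k^{-1/r}/2$ and $m=\Ceil{3h/\eta}$. Given an order of the positions, let $\Delta_m(x,y)$ consist of the first $m$ elements of $\Delta(x,y)$, or of all of them if there are fewer.

\begin{lemma}\label{lem:order}
There is an order such that for all $x,y,z\in\cC$, if $z$ agrees with $x$ on $\Delta_m(x,y)$, then $z$ differs from $x$ on at most an $\eta$ fraction of $\Delta(x,y)$.
\end{lemma}
\begin{proof}
Take a uniformly random order and fix a triple for which the conclusion fails. The set $\Delta_m(x,y)$ misses $\Delta(x,z)$ with probability at most $(1-\eta)^m\le e^{-3h}<|\cC|^{-3}$. A union bound over the triples finishes the proof.
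\end{proof}

\begin{proof}[Proof of \Cref{thm:upper}]
Fix the order of \Cref{lem:order} and an initial guess $y\in\cC$. At the start of a block, each source lists its own positions in $\Delta(x,y)$. In every round of the block, each node sends the first $m$ positions among those it has listed or received in this block. This takes $m\Ceil{\log(kh+1)}$ bits.

An element of $\Delta_m(x,y)$ is never displaced. So at the end of a flood every node knows $\Delta_m(x,y)$, and hence the bits of $x$ on this set. Among the words of $\cC$ with these bits, the nodes take as their new guess the word $z$ nearest to $y$, breaking ties in a fixed way.

Let $\delta=|\Delta(x,y)|$. Since $x$ was a candidate, $|\Delta(z,y)|\le\delta$. By \Cref{lem:order}, $z$ agrees with $x$ on at least $(1-\eta)\delta$ positions of $\Delta(x,y)$, and all of these lie in $\Delta(z,y)$. So at most $\eta\delta$ positions of $\Delta(z,y)$ lie outside $\Delta(x,y)$. Outside $\Delta(x,y)$, these are the only positions at which $z$ and $x$ differ. Therefore
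\[
|\Delta(x,z)|\le2\eta\delta=k^{-1/r}\delta .
\]
After $r-1$ blocks the guess has at most $kh\cdot k^{-(r-1)/r}\le m$ wrong positions. The last block reveals all of them.
\end{proof}

\section{Funnel Networks}\label{sec:funnels}
In this section we describe the networks used in our lower bounds. All information passes through a few nodes and then down a long path before it is announced.

\begin{definition}
A \emph{funnel} $F$ is an acyclic directed graph in which the sources have no incoming edges and some nodes are marked as \emph{top nodes}. It has \emph{depth} at most $\lambda$ if every node reaches a top node in at most $\lambda$ steps. The network $G(F,L)$ adds a path $w_1\to\dots\to w_L$, an edge from each top node to $w_1$, and an edge from $w_L$ to every other node.
\end{definition}

The diameter of $G(F,L)$ is at most $L+\lambda+1$. In a random funnel the nodes, the top nodes and a topological order are fixed. Only the edges, which we call the \emph{wiring}, are random.

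\begin{definition}
In each phase of a \emph{phased protocol}, the nodes of the funnel speak in topological order, $b$ bits each. A node's message may depend on the shared randomness, its own data, the identities of its in-neighbors and their messages so far. It may also depend on the \emph{board}, which consists of the top nodes' messages from earlier phases. The output is a function of the shared randomness and the final board.
\end{definition}

\begin{lemma}\label{lem:phases}
A protocol in which $w_L$ produces an output after fewer than $(r+1)L$ rounds on $G(F,L)$ induces a phased protocol with $r$ phases, $b=sL$, and the same output.
\end{lemma}
\begin{proof}
Fix the randomness. By induction on $t$, the state of $w_j$ before round $t$ is determined by the top nodes' packets in rounds up to $t-j$. Group the rounds into phases of length $L$, and let a node's message be its $L$ packets. The packets of $w_L$ in a phase are then determined by the board, so every funnel node can compute its message as required. The output of $w_L$ is determined by the top nodes' packets in rounds up to $rL$.
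\end{proof}

We write $\tv{P-Q}$ for total variation distance and use three standard facts.
\begin{itemize}
\item[(F1)] Pinsker's inequality gives $\tv{P-Q}^2\le\mathrm{KL}(P\|Q)/2$.
\item[(F2)] Hence $\tv{P_{U|Z=0}-P_{U|Z=1}}^2\le2I(U;Z)$ for a fair bit $Z$.
\item[(F3)] If $Z_1,\dots,Z_m$ are independent and $U$ has $B$ bits, then $\sum_iI(U;Z_i)\le B$. If the $Z_i$ are fair bits, the average of $\tv{P_{U|Z_i=0}-P_{U|Z_i=1}}$ over $i$ is therefore at most $\sqrt{2B/m}$.
\end{itemize}

\section{A Matching Lower Bound}\label{sec:lower}
We now show that the exponent in \Cref{thm:upper} cannot be improved.

\begin{theorem}\label{thm:lower}
There is a constant $c$ such that for all integers $r,L\ge1$ and $k\ge2^r$ there are a set $\cC\subseteq\{0,1\}^k$ with $|\cC|\le2k^2$ and a random static graph, with $k+L+2r+2$ nodes and diameter at most $L+2$, for which the following holds. Suppose a protocol stops in fewer than $(r+1)L$ rounds and errs with probability
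\begin{itemize}
\item[(a)] at most $1/3$ for every $x\in\cC$ and every such graph, or
\item[(b)] at most $1/(6k^2)$ when $x$ is uniform on $\cC$ and independent of the graph.
\end{itemize}
Then
\[
sL\ \ge\ \frac{k^{1/r}}{r^3\,2^{c\sqrt{(\log k)/r}}}.
\]
\end{theorem}

Let $T^*(k,s,D)$ be the least number of rounds that suffices for every $\cC\subseteq\{0,1\}^k$ with $|\cC|\le2k^2$, on all static graphs of diameter at most $D$, with worst-case error $1/3$.

\begin{corollary}\label{cor:main}
Let $k$ be large and $D\ge3$.
\begin{itemize}
\item[(i)] If $\log^3k\le s\le k$ and $D\le s$, then
\[
T^*=\Theta(D\log k/\log s).
\]
\item[(ii)] Fix $\gamma\in(0,1)$ with $1/\gamma\notin\Z$. If $s=\Ceil{k^\gamma}$ and $D=k^{o(1)}$, then
\[
\Ceil{1/\gamma}(D-2)\le T^*\le\Ceil{1/\gamma}D.
\]
\end{itemize}
Both statements also hold under error criterion (b).
\end{corollary}

Our funnel has $2r+2$ top nodes, called \emph{collectors}. Collector $a$ hears a set $A_a$ of sources, and these sets cover all sources. Each collector has a fixed color $\chi(a)\in\{0,1\}$ and hears only sources whose value is $\chi(a)$. It can thus compute the messages of these sources by itself. A phased protocol becomes a game in which player $a$ knows $A_a$ and, in each phase, all players simultaneously post $b$ bits.

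The idea is to hide a smaller instance in one block of the word. Each player of the smaller instance is also shown many decoys, placed in blocks that are constant in its own color. So the players of color $0$ need many zero blocks, and those of color $1$ need many one blocks. Neither group may be able to tell which of its blocks is the real one, and the layout must have a short description. Sets without arithmetic progressions achieve all this with almost no waste.

\begin{lemma}[Behrend~\cite{Beh46}]\label{lem:behrend}
There is a constant $c_0$ such that for every $N\ge2$ there is a set $S\subseteq\Z_N$ of size at least $N2^{-c_0\sqrt{\log N}}$ in which $y+y'=2z$ holds only for $y=y'=z$.
\end{lemma}
The modular form follows by taking Behrend's set inside $[0,N/2)$. Fix such an $S$ and put $m=|S|$.

We define distributions $\mu_j$ of a word $x$ of length $N^j$ together with the sets of $2j+2$ players. Under $\mu_0$, the word is a fair bit and there is one player of each color. The player of color $x$ hears the single source, and the other hears nothing.

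For $j\ge1$, draw $Z=(x',A'_1,\dots,A'_{2j})$ from $\mu_{j-1}$. Independently draw $W=(g,z)$ uniformly from $\Z_N\times S$. The new word has $N$ blocks of length $N^{j-1}$, indexed by $\Z_N$. For $y\in S$ put
\[
\ell_0(y)=(g-z)+y,\qquad \ell_1(y)=(g+z)-y .
\]
Then $\ell_0(z)=\ell_1(z)=g$. By \Cref{lem:behrend}, the images of $\ell_0$ and $\ell_1$ have no other common point. The instance is as follows.
\begin{itemize}
\item Block $g$ is $x'$. The blocks $\ell_1(y)$ with $y\ne z$ are all ones. The remaining blocks are all zeros.
\item An \emph{old} player $a\le2j$ keeps its color. For each $y\in S$ it hears a subset $B_{a,y}$ of block $\ell_{\chi(a)}(y)$. Here $B_{a,z}=A'_a$. The other $B_{a,y}$ are \emph{decoys}, drawn independently from the marginal law of $A'_a$.
\item There are two \emph{new} players, one of each color. Each hears all sources of its color outside block $g$.
\end{itemize}
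By induction, the sets cover all sources, each player hears only its own color, and $x$ takes at most $2N^{2j}$ values.

\begin{lemma}\label{lem:elim}
Under $\mu_j$, a game with $j$ phases outputs $x$ with probability at most $\frac12+\sum_{i=1}^j\sqrt{ib/m}$.
\end{lemma}
\begin{proof}
For $j=0$ the output is independent of $x$. Let $j\ge1$ and fix the shared randomness to its best value. Let $M_a$ be the first post of the old player $a$. Write $u=g-z$ if its color is $0$, and $u=g+z$ otherwise. Then $M_a$ is a function of $u$ and $(B_{a,y})_{y\in S}$.

The variables $z$, $u$ and $B_{a,y}$ for $y\in S$ are mutually independent. Indeed, $u$ is uniform given $z$, and the $B_{a,y}$ are i.i.d.\ with the same law for every value of $W$. Since $W$ and $(u,z)$ determine each other, (F3) gives
\[
I(M_a;A'_a\mid W)=\frac1m\sum_{y\in S}I(M_a;B_{a,y}\mid u)\le\frac bm .
\]

Given $(W,Z)$, the decoys of different players are independent, and the law of $M_a$ depends only on $(W,A'_a)$. Let $P$ be the true law of $(W,Z,M_1,\dots,M_{2j})$, and let
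\[
\tilde P=P_W\,P_Z\prod_{a\le 2j}P_{M_a|W}.
\]
Then $\mathrm{KL}(P\|\tilde P)=\sum_aI(M_a;A'_a\mid W)\le2jb/m$. By (F1), $\|P-\tilde P\|\le\sqrt{jb/m}$.

We now build a game with $j-1$ phases for an instance $Z$ drawn from $\mu_{j-1}$. The players draw $W$ and all $M_a$ from shared randomness, as in $\tilde P$. Player $a$ then draws its decoys from their true conditional law given $(W,A'_a,M_a)$, or arbitrarily if this law is undefined. The sets of the two new players are determined by $W$, so everyone can compute their posts. The players carry out phases $2,\dots,j$, and the output is block $g$ of the resulting word.

Starting from $P$ in place of $\tilde P$, this procedure would reproduce the original game exactly. So it loses at most $\sqrt{jb/m}$ in success probability, and the claim follows by induction.
\end{proof}

\begin{proof}[Proof of \Cref{thm:lower}]
Take $N=\lfloor k^{1/r}\rfloor$ and draw the word and the funnel $F$ from $\mu_r$. The remaining $k-N^r$ sources hold $0$ and are heard by a fixed collector of color $0$. Let $\cC$ be the set of possible words, and use the network $G=G(F,L)$.

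Under (a), the error under $\mu_r$ is at most $1/3$. The same holds under (b). Indeed, the probability of a pair $(x,G)$ under $\mu_r$ is at most the marginal probability of $G$. This is $|\cC|\le2k^2$ times the probability of the pair in the experiment of (b).

By \Cref{lem:phases,lem:elim} we get $r\sqrt{rsL/m}\ge1/6$, that is, $sL\ge m/(36r^3)$. Now apply \Cref{lem:behrend} and $N\ge k^{1/r}/2$. The constant factors are absorbed into $c$ because $(\log k)/r\ge1$.
\end{proof}

\begin{proof}[Proof of \Cref{cor:main}]
Put $L=D-2$. For (ii), apply \Cref{thm:upper} with $r=\Ceil{1/\gamma}$ and \Cref{thm:lower} with $r=\lfloor1/\gamma\rfloor$.

For the upper bound in (i), take $r=\Ceil{4\log k/\log s}$. The packets then have $O(s^{1/4}\log^2k)=o(s)$ bits. For the lower bound, take $r=\lfloor\log k/(8\log s)\rfloor$. If $r\ge1$, the right side in \Cref{thm:lower} is at least $k^{1/(2r)}/r^3\ge s^3>sL$ for large $k$, so $T^*\ge(r+1)L$. If $r=0$, use any instance from that theorem. The node $w_L$ learns nothing about the data in fewer than $L$ rounds, so again $T^*\ge(r+1)L$.
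\end{proof}

\section{Constant Error on Independent Data}\label{sec:constant}
The distribution $\mu_r$ correlates the wiring with the data, which is why criterion (b) asks for a small error. We now show that long packets remain necessary for constant error and independent data, though with a weaker exponent.

\begin{theorem}\label{thm:constant}
Let $r,L\ge1$, $k\ge2^{5^r}$ and $p=\Ceil{\log k}+5$. There are a random word in $\{0,1\}^k$ taking at most $2k$ values and an independent random static graph of diameter at most $L+3r+1$ with the following property. Every protocol that decodes with probability at least $2/3$ in fewer than $(r+1)L$ rounds has
\[
sL\ \ge\ \frac{k^{2/5^r}}{200\,r^3p^2}.
\]
\end{theorem}

Taking $L=\Ceil{\log k}$ and $r=\lfloor\frac14\log\log k\rfloor$ shows that polylogarithmic packets need $\Omega(\log\log k)$ floods.

The idea is to hide each bit behind two layers of nodes. If the bit is $0$, the first layer sees it among many other zeros and cannot report whether it was heard. If it is $1$, the second layer has the same difficulty among many other ones.

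Put $Q=\lfloor k^{2/5^r}\rfloor$. Instance $I_0$ has one source, which holds a fair bit and is the only top node. Suppose $I_{j-1}$ has $K=K_{j-1}$ sources, word $x'$ and funnel $F'$. Put $m=QK^2$ and draw $(u,v)$ uniformly from $[m]^2$. To obtain $I_j$, turn each old source $i$ into a relay without data, and attach the following to it.
\begin{itemize}
\item An $m\times m$ array of new sources. Cell $(u,v)$ holds $x'_i$, the rest of row $u$ holds ones, and all other cells hold zeros.
\item $p$ \emph{filters}, each with $m$ column nodes and one \emph{head}. A column node hears each cell of its column independently with probability $1/2$. The head hears the $m$ column nodes, and the relay hears the $p$ heads.
\end{itemize}
The wiring is independent of the data. We have $K_j=Q^2K_{j-1}^5$, so $K_r=Q^{(5^r-1)/2}\le k$. The word of $I_r$ takes at most $2K_r$ values.

For the induction we let a phased protocol begin with \emph{warm-up} phases, in which the sources' messages may not depend on their data.

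\begin{lemma}\label{lem:filter}
Suppose $200r^3p^2b\le Q$, and let $0\le j\le r$. A protocol with $r-j$ warm-up phases followed by $j$ ordinary phases outputs the word of $I_j$ with probability at most $\frac12+\frac j{10r}$.
\end{lemma}
\begin{proof}
The case $j=0$ is clear. Let $j\ge1$, fix the shared randomness, and put $B=rb$. Call the warm-up phases and the first ordinary phase \emph{early}. Let $\Gamma$ consist of $F'$ and the warm-up messages of the new heads. It determines the board during the warm-up, and it is independent of the data. Let $M_f$ be the message of the head of a new filter $f$ in the first ordinary phase.

\emph{One filter.} Fix $f$, and let $\beta$ be the bit in cell $(u,v)$ of its array. Let $e$ indicate whether $f$ hears this cell. Write $R_{\beta,e}$ for the law of $(\Gamma,M_f)$ given $u,v,\beta,e$. Then $R_{0,0}=R_{1,0}$. We claim that
\begin{equation}\label{eq:filter}
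\E_{u,v}\tv{R_{\beta,1}-R_{\beta,0}}\le\sqrt{2B/m}\quad\text{for }\beta=0,1.
\end{equation}

For $\beta=0$, fix $v$ and all wiring except the $m$ possible edges into column node $v$ of $f$. This column is all zeros for every $u$. So the node's early messages, which have at most $B$ bits, are a function of these $m$ fair bits, and the function does not depend on $u$. Together with $u$, these messages determine $(\Gamma,M_f)$. Now (F3) and averaging over what we fixed give \eqref{eq:filter}.

For $\beta=1$, fix $u$ and all wiring except the $m$ possible edges from row $u$ into $f$. The array is the same for every $v$. So the head's early messages are a function of these $m$ fair bits that does not depend on $v$. They determine $(\Gamma,M_f)$, and \eqref{eq:filter} follows in the same way.

Since $e$ is a fair bit and $R_{0,0}=R_{1,0}$, changing $\beta$ moves the law of $(\Gamma,M_f)$ by at most $\sqrt{2B/m}$ on average. The law of $\Gamma$ does not move at all. So the same bound holds for the conditional law of $M_f$, on average over $(\Gamma,u,v)$.

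\emph{All filters.} Fixing $\Gamma$ imposes a separate condition on the wiring of each new filter. Hence these wirings, and the messages $M_f$, are independent given $(\Gamma,u,v,x')$. Suppose we generate all $M_f$ as if $x'$ were zero. The joint law of $(u,v,x',\Gamma,(M_f)_f)$ then changes by at most
\[
Kp\sqrt{2B/m}=p\sqrt{2rb/Q}\le\frac1{10r}.
\]

\emph{Simulation.} We obtain a protocol for $I_{j-1}$ that treats all early phases as warm-up. The pair $(u,v)$ comes from the shared randomness. Source $i$ draws the wiring of its filters and simulates its array, its filters and its relay, with $0$ in cell $(u,v)$.

After the early phases it puts $x'_i$ into that cell. It then redraws the wiring of each filter, uniformly among the wirings that yield the same early head messages for the true array and the observed board. If there is no such wiring, it picks any. This is the true conditional law of the wiring given $(u,v,x',\Gamma,(M_f)_f)$.

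The remaining $j-1$ phases are run faithfully, and the output is read off the cells $(u,v)$. The success probability drops by at most $1/(10r)$, and the claim follows by induction.
\end{proof}

\begin{proof}[Proof of \Cref{thm:constant}]
Use $I_r$, adding $k-K_r$ sources that hold $0$ and are top nodes. Their messages can be computed by everyone. There are at most $2k$ cells over all levels, and each is unheard with probability $2^{-p}$. So with probability at least $15/16$ every cell is heard, and then the funnel has depth at most $3r$. Our random graph is $G(F,L)$ conditioned on this event.

A protocol with success probability $2/3$ on this graph has success probability at least $5/8$ without the conditioning. If $sL$ were below the stated bound, \Cref{lem:phases,lem:filter} would limit this probability to $3/5$.
\end{proof}

\section{Side Information}\label{sec:side}
\Cref{thm:upper} relies on a guess that all sources know. If the correlation is with the receiver, the natural guess is its side information, and this is too long to announce. We show that there is no way around this.

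Let $y$ be uniform on $\{0,1\}^k$, let $i$ be uniform on $[k]$, and let $\beta$ be a fair bit, all independent. The sources hold $x=y\oplus\beta e_i$, where $e_i$ is the $i$th unit vector. One receiver $d$ holds $y$ and may use it when composing its packets. The conditional entropy of $x$ given $y$ is $1+\frac12\log k$.

\begin{theorem}\label{thm:side}
Let $p=\Ceil{\log k}+4$. There is a random static graph with $k+p+1$ nodes and diameter at most $3$, independent of the data, such that if $d$ outputs $x$ after $t$ rounds with probability at least $2/3$, then
\[
st\ge\frac{k}{400p^2}.
\]
\end{theorem}

The funnel has $p$ collectors, each hearing each source independently with probability $1/2$. We take $L=1$ and $d=w_1$. On this network $1+\Ceil{2k/s}$ rounds suffice for $d$ without any side information, so the bound is tight up to a factor $O(\log^2k)$.

We will show that flipping the bit for a single collector goes unnoticed. This step is a variant of the information-theoretic proof for set disjointness~\cite{BJKS04}, with the conditioning of~\cite{BBCR10}. The following lemma then lets us flip the bit for all collectors at once.

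\begin{lemma}\label{lem:product}
Let $P=\psi\prod_af_a$ be a probability mass function with nonnegative factors. Let $P_a$ result from replacing the one factor $f_a$ by $f'_a\ge0$, and let $P_*$ result from replacing all $f_a$. If these are probability mass functions, then $\tv{P-P_*}\le\sum_a\tv{P-P_a}$.
\end{lemma}
\begin{proof}
On the support of $P$ put $\rho_a=f'_a/f_a$. Then $\tv{P-P_a}=\E_P(1-\rho_a)_+$ and $\tv{P-P_*}=\E_P(1-\prod_a\rho_a)_+$. Now use $(1-\prod_a\rho_a)_+\le\sum_a(1-\rho_a)_+$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:side}]
Our random graph is the network above, conditioned on every source being heard. This event has probability at least $15/16$. So without the conditioning, which we now drop, the protocol succeeds with probability at least $5/8$. Fix the shared randomness to its best value.

A collector's \emph{view} is a word in $\{0,1,\bot\}^k$, where $\bot$ marks a source it does not hear. From its view and the packets of $d$ it can compute the packets of its sources. Let $\Pi$ consist of all packets of $d$ and the collectors. Let $P_\beta$ be the law of $(y,i,\Pi)$ given $\beta$. A correct output reveals $\beta$, so $\tv{P_0-P_1}\ge1/4$.

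Let $Q_a$ be the law of $(y,i,\Pi)$ when collector $a$ takes its view from $y\oplus e_i$ and the others take theirs from $y$. A value of $\Pi$ occurs exactly when $y$ and each view satisfy separate conditions. The wirings of the collectors are independent. Hence $P_0$ is a product with one factor per collector, and \Cref{lem:product} gives
\[
\tv{P_0-P_1}\le\sum_a\tv{P_0-Q_a}.
\]
It remains to show that each term is at most $5\sqrt{st/k}$.

Fix $a$ and consider $\beta=0$. Alice plays collector $a$, with view $U$. Bob holds $y$ and the wiring of the other collectors, and plays everyone else. Their conversation $\Lambda$ consists of the packets of $a$ and $d$, and has $B=2st$ bits. The pairs $(U_j,y_j)$ are i.i.d.\ and uniform on $\{00,\bot0,\bot1,11\}$.

Put $W_j=(y_{<j},U_{>j})$. Adding independent variables to the conditioning and using the chain rule gives
\begin{align*}
\textstyle\sum_jI(\Lambda;U_j\mid y_j,W_j)&\le\textstyle\sum_jI(\Lambda;U_j\mid y,U_{>j})\le B,\\
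\textstyle\sum_jI(\Lambda;y_j\mid U_j,W_j)&\le\textstyle\sum_jI(\Lambda;y_j\mid U,y_{<j})\le B.
\end{align*}

Given $(i,W_i)$, let $\Lambda_{uv}$ be the law of $\Lambda$ when $(U_i,y_i)$ is set to $(u,v)$. We allow all $u\in\{0,1,\bot\}$ and $v\in\{0,1\}$. The remaining inputs of Alice and Bob are independent, so $\Lambda_{uv}$ is a product of a factor depending on $u$ and a factor depending on $v$. Put
\[
\delta_v=\tv{\Lambda_{vv}-\Lambda_{\bot v}},\qquad\delta_*=\tv{\Lambda_{\bot0}-\Lambda_{\bot1}}.
\]
By (F2) and the two information bounds,
\[
\E[\delta_0^2+\delta_1^2]\le4B/k,\qquad\E[\delta_*^2]\le4B/k.
\]
\Cref{lem:product} gives $\tv{\Lambda_{\bot1}-\Lambda_{10}}\le\delta_1+\delta_*$. Therefore
\[
\tv{\Lambda_{00}-\Lambda_{10}}\le\delta_0+\delta_1+2\delta_*,
\]
and by symmetry the same bound holds for $\tv{\Lambda_{11}-\Lambda_{01}}$.

Given $(i,W_i,y_i,\Lambda)$, the law of Bob's input does not depend on $u$. His input and $\Lambda$ determine $y$ and $\Pi$. Finally, the flip changes Alice's view only when $U_i\ne\bot$, which has probability $1/2$. Hence
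\begin{align*}
\tv{P_0-Q_a}&\le\tfrac12\,\E[\delta_0+\delta_1+2\delta_*]\\
&\le(\sqrt2+2)\sqrt{B/k}\le5\sqrt{st/k}.
\end{align*}
So $5p\sqrt{st/k}\ge1/4$, which is the claim.
\end{proof}

\end{document}
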